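# Distillation from a Teacher with Unknown Logit Noise: Lower Bounds for Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing methods for distillation with unlabeled examples require an estimate of how the teacher errs. We show that this estimate can be intractable even when the noise never looks at the input. In our setting the ground truth is a linear classifier with $L$ classes, and the teacher adds a noise vector of unknown law to the true logits. Suppose that the noise coordinates are i.i.d. and that the teacher is correct with probability at least $1-\eta$ on every input. For worst-case input distributions, reaching clean error $(\eta/L)^{O(1)}$ from hard labels then requires statistical query (SQ) complexity $2^{\Omega(L)}$. Under the Learning with Errors (LWE) assumption, it is impossible in polynomial time. When the coordinates may be dependent, the SQ bound holds even if the teacher's error probability is a known constant, and learning the teacher's label distribution to error $\epsilon\le1/100$ has SQ complexity $(1/\epsilon)^{\Omega(L)}$. Polynomially many examples suffice statistically for all these tasks.

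## 1 Introduction

In distillation with unlabeled examples, a teacher labels a large pool of inputs and a student is trained on the result. The student inherits the teacher's mistakes unless training accounts for them. Iliopoulos et al. [13] proposed to do this by reweighting the student's loss. They proved that, given suitable debiasing weights, SGD brings a linear student to nearly optimal clean risk. In practice they estimate the weights from a small validation set, and they name this estimation as the main limitation of the method and leave it open.

The hope behind this approach, and behind its successor [18], is that teachers are not adversaries. Their mistakes concentrate where the margin is small, so the pattern of mistakes should be learnable. The simplest model with this behavior gives the teacher the correct logits plus noise that is independent of the input. This is also the random utility model of discrete choice, with an unknown error distribution [19, 20]. For two classes it is a monotone single-index model, which is efficiently learnable under norm and Lipschitz bounds [14, 15]. Distillation, however, often involves thousands of classes. Is there an algorithm whose cost is polynomial in their number?

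We give strong evidence that there is none. Our results concern linear ground truths and worst-case input distributions.

- **I.i.d. noise is hard.** Let the teacher be correct with probability at least $1-\eta$ everywhere, with i.i.d. noise on its logits. Reaching clean error $(\eta/L)^{O(1)}$ from hard labels has SQ complexity $2^{\Omega(L)}$, even with an inverse-polynomial margin. Without a margin guarantee, the task is also hard under LWE (Theorem 2.2).

- **The side information used in [13] does not remove the hardness.** With dependent noise coordinates, the SQ bound holds when the teacher's error probability is known and constant (Theorem 2.3). With independent coordinates, hardness survives a clean validation set of size $d^{1-\delta}$ in dimension $d$ (Corollary 2.4).

- **Learning the teacher itself is exponentially hard.** With dependent coordinates, estimating the label distribution to error $\epsilon\le1/100$ has SQ complexity $(1/\epsilon)^{\Omega(L)}$. Under LWE, even a weak estimate from exact soft labels is hard (Theorem 2.5).

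The difficulty in proving such bounds is monotonicity. Raising a logit can only help its class, so the labels appear bound to reveal the weights. Our main idea is that the noise can move probability around a cycle of classes. It travels one way along a hidden linear form, and returns along the individual input coordinates. The two movements cancel, and a non-monotone function of the hidden form can be carried on top of them.

### 1.1 Related work

**Unknown links.** The Isotron [14, 15] learns binary single-index models with monotone Lipschitz links. Agarwal et al. [1] treat many classes when the calibration map lies in the span of a given basis. Multiaccuracy and calibration [11, 12] avoid such a basis, but full calibration is exponential in $L$. Our results show that a superpolynomial dependence on $L$ is not an artifact of that technique.

**Random utility models.** The semiparametric literature studies identification and consistency [19, 23]. Chierichetti et al. [7] show that exactly reconstructing a random utility model takes exponentially many queries. That bound is information-theoretic. We know of no earlier superpolynomial computational lower bound for approximately learning the model studied here.

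**Hardness of learning with label noise.** Halfspaces are hard to learn to small clean error under Massart noise [8, 9, 22]. There an adversary chooses the noise rate separately at each input. As in those works, we hide thin slabs behind noise, and our use of a random period follows the approach of [9]. What is new is that input-independent logit noise can produce the required pattern.

Diakonikolas et al. [10] prove SQ hardness for multiclass class-conditional noise. They use a singular noise matrix, which forces some class to be mislabeled at least half of the time. Our teachers can be arbitrarily accurate. For two classes, known flipping probabilities make halfspaces easy to learn [2, 4]. Theorem 2.3 shows that this fails for many classes.

### 1.2 Organization of the paper

Section 2 gives the model and the results. Section 3 presents the three constructions behind them, and Section 4 discusses limitations. The appendices contain the remaining proofs.

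## 2 Distillation from a teacher with noisy logits

### 2.1 Multiclass classification

Inputs $x\in\mathbb R^d$ are drawn from a distribution $\mathbb X$. The ground truth is $f_{\rm true}(x)=\arg\max_i(\Theta x)_i$, where $\Theta\in\mathbb R^{L\times d}$. It has *margin* $\gamma$ if the top score always exceeds the others by at least $\gamma\|\Theta\|_F\sup\|x\|_2$. The *clean error* of a hypothesis $h$ is $\Pr[h(x)\ne f_{\rm true}(x)]$.

**Definition 2.1 (Logit-noise teacher).** On input $x$, the teacher draws $\xi\in\mathbb R^L$ from a fixed law, independently of $x$, and outputs
$$y=\arg\max_i(\Theta x+\xi)_i .$$
Its *soft label* $u(x)$ is the distribution of $y$ given $x$. Its *error probability* is $p(x)=1-u_{f_{\rm true}(x)}(x)$.

A *softmax teacher* has $u(x)=\mathbb E\,\mathrm{softmax}(\Theta x+\xi)$. This is a special case, obtained by adding Gumbel noise to $\xi$.

The learner knows neither $\Theta$ nor the noise law. It may be improper, and it must succeed with probability $2/3$. An SQ learner [16] submits functions $g(x,y)\in[-1,1]$ and receives their expectations up to a tolerance $\tau$. A task has *SQ complexity* at least $T$ if every learner makes at least $T$ queries or uses $\tau\le1/T$.

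**Assumption (LWE).** There is a noise distribution on the integers in $[-n^2,n^2]$ with the following property. For every constant $C$ there is a polynomially bounded modulus $q\ge n^C$ for which no polynomial-time algorithm distinguishes samples $(A,\ v\cdot A+e\bmod q)$ from uniform samples with constant advantage. Here $A$ is uniform in $\mathbb Z_q^n$, $e$ is the noise, and the secret $v$ is uniform in $\{0,1\}^n$.

This follows from standard LWE with polynomial modulus-to-noise ratios [6, 21].

### 2.2 Debiasing weights

For a student $f$ and a loss $\ell$, the weight of [13] can be written as
$$w_f(x)=\frac{\ell(f_{\rm true}(x),f(x))}{\mathbb E[\ell(y,f(x))\mid x]}.$$
Take the zero-one loss and the constant student $f\equiv i$, and suppose that $p(x)>0$. The weight is $0$ where $f_{\rm true}(x)=i$, and at least $1$ elsewhere. Estimating these $L$ weight functions to mean absolute error $\epsilon/(2L)$ therefore yields clean error $\epsilon$. So our lower bounds on clean error also apply to estimating the weights.

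### 2.3 Our results

Throughout, $\eta\in(0,1/3]$, the number of classes $L$ is sufficiently large, and $C$ is an absolute constant.

**Theorem 2.2 (I.i.d. noise).** Consider teachers with $d\le L^2$ whose noise coordinates are i.i.d. and satisfy $\Pr[\xi=0]\ge1-\eta$. The task is to reach clean error $(\eta/L)^C$ from hard labels.

(a) The task has SQ complexity $2^{\Omega(L)}$, even when $\mathbb X$ is known and the margin is at least $(\eta/L)^C$.

(b) Under LWE, for every fixed $\eta$, no polynomial-time learner solves it.

**Theorem 2.3 (Known error probability).** Consider teachers with $d\le L^2$, margin at least $(\eta/L)^C$, possibly dependent noise coordinates, and $p(x)=\eta$ at every input. Reaching clean error $\eta/(100L^2)$ from hard labels has SQ complexity $2^{\Omega(L)}$.

**Corollary 2.4 (Validation data).** Fix $\eta$ and $\delta>0$. Consider teachers with $L\le d$, independent noise coordinates and $p(x)\le\eta$. Give the learner $d^{1-\delta}$ random clean examples in addition to hard teacher labels. Reaching clean error $d^{-\delta}$ has SQ complexity $2^{d^{\Omega(1)}}$, and under LWE it is impossible in polynomial time.

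The next theorem measures an estimate $\hat u$ by its total variation (TV) error, $\frac12\mathbb E\|\hat u(x)-u(x)\|_1$.

**Theorem 2.5 (Learning the teacher).** Let $d\le L$, and allow dependent noise coordinates.

(a) For every $\epsilon\le1/100$, reaching TV error $\epsilon$ from hard labels has SQ complexity $(1/\epsilon)^{\Omega(L)}$. This also holds for softmax teachers with $\|x\|_2\le1$ and $\|\Theta\|_F\le(L/\epsilon)^C$.

(b) Under LWE, for every fixed $\delta>0$, no polynomial-time learner reaches TV error $1-\delta$, even from exact soft labels.

For comparison we record three upper bounds, all obtained by standard methods.

**Proposition 2.6 (Upper bounds).**

(a) Without a limit on running time, $\mathrm{poly}(d,L,1/\epsilon)$ examples give TV error $\epsilon$. They also give clean error $\epsilon$ when $p(x)\le1/3$.

(b) Suppose that $\Pr[\xi=0]\ge1/2$, the margin is $\gamma$, and the learner knows $\|\Theta\|_F$ and $\sup\|x\|_2$ and can sample $\xi$. Then $O(1/(\gamma\epsilon)^2)$ SGD steps give expected clean error $\epsilon$.

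(c) For softmax teachers with $\|x\|_2\le1$ and $\|\Theta\|_F\le M$, where $M\ge1$, an SQ learner reaches TV error $\epsilon$ with complexity $\mathrm{poly}(d)(LM/\epsilon)^{O(L)}$.

Parts (a) and (b) show that the obstacle is computational, and that with a margin it comes from not knowing the noise law. Part (c) shows that the exponent in Theorem 2.5(a) is optimal up to a constant for softmax teachers when $\epsilon\le1/L$.

## 3 Our constructions

Each construction starts from an integer vector $z$ with $n$ coordinates, a secret $v$, and the hidden form $t=v\cdot z$. The input $x$ contains $1$ and $z$ among its coordinates. A quantity is *public* if it does not depend on $v$.

Besides some *main* classes, we use $n+2$ auxiliary classes: $\mathsf{lo}$, $\mathsf{hi}$, and the *readers* $\mathsf{rd}_1,\dots,\mathsf{rd}_n$. A noise vector *suppresses* a class by giving it a sufficiently negative coordinate. Other values of $L$ are obtained by adding classes that never win.

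### 3.1 Moving probability around a cycle

In this subsection and the next, $z\in\{-R,\dots,R\}^n$ and $v\in\{0,1\}^n$. Let $f$ be a linear classifier on $x$ without ties, with scores $\sigma_b(x)\in[-\frac14,\frac14]$. Its classes are the main classes. Define the *base scores*
$$s_b=t+\sigma_b(x),\qquad s_{\mathsf{lo}}=0,\qquad s_{\mathsf{hi}}=2t,\qquad s_{\mathsf{rd}_j}=5nRz_j. \tag{1}$$

A *contest* on an arc $i\to i'$ suppresses all other classes and lets $i'$ win when $s_{i'}-s_i$ exceeds a random threshold. By choosing the law of the threshold, we can make the winning probability any nondecreasing function of this difference.

On the arcs $\mathsf{lo}\to b$ and $b\to\mathsf{hi}$, a larger $t$ gives a strictly larger difference, so every nondecreasing function of $t$ is available. On $\mathsf{lo}\to\mathsf{rd}_j$ and $\mathsf{hi}\to\mathsf{rd}_j$, every nondecreasing function of $z_j$ is available, because $|t|\le nR$.

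Suppose that the contest is held with probability $c$ and that $i'$ wins it with probability $\frac12+X(x)/c$. Compared with a fair coin, this moves mass $X(x)$ from $i$ to $i'$. We call $X$ the *flow* on the arc.

**Proposition 3.1 (Exact error probability).** Let $f$ have $m$ classes and let $L=m+n+2$. Let $\psi_1,\dots,\psi_m:\mathbb Z\to[0,\alpha]$ be public $\Lambda$-Lipschitz functions with constant sum. If $\alpha+L\Lambda R\le\eta/(4L)$, then there is a teacher with ground truth $f$ such that
$$u_b(x)=c+\omega\big(\mathbf 1\{f(x)=b\}+\psi_b(t)\big)$$
for every main class $b$. The constants $c,\omega$ are public and satisfy $c+\omega=1-\eta$. The probabilities of the auxiliary classes are public.

*Proof.* Use the scores (1), with the auxiliary ones lowered by $7nR^2$ so that the ground truth is $f$. Put $J=2(m+n)$, $c=\eta/(J-1)$ and $\omega=1-Jc$. With probability $\omega$, set $\xi=0$. Otherwise hold a contest on a uniformly chosen one of the following $J$ arcs.

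| Arc | Flow |
|---|---|
| $\mathsf{lo}\to b$ | $\Lambda t+\omega\psi_b(t)$ |
| $b\to\mathsf{hi}$ | $\Lambda t$ |
| $\mathsf{hi}\to\mathsf{rd}_j$ | $m\Lambda v_jz_j$ |
| $\mathsf{lo}\to\mathsf{rd}_j$ | $m\Lambda(1-v_j)z_j$ |

Each flow is nondecreasing and has absolute value at most $\alpha+L\Lambda R\le c/2$, so it can be realized. Fair coins would give each main class mass $c$. The net inflows are:

- $\omega\psi_b(t)$ for class $b$;
- $0$ for $\mathsf{hi}$;
- $m\Lambda z_j$ for $\mathsf{rd}_j$;
- $-\omega\sum_b\psi_b-m\Lambda\sum_jz_j$ for $\mathsf{lo}$.

The last three are public. ∎

### 3.2 I.i.d. noise

The noise above is strongly dependent across classes. With i.i.d. noise we cannot choose which classes meet, and two main classes with the same intercept are treated alike.

We solve the first problem by giving the auxiliary classes intercepts with distinct pairwise differences, so that only the intended pairs can tie. For the second, we use three contests that affect the true and the false class in slightly different proportions.

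**Proposition 3.2 (I.i.d. noise).** Let $f$ have classes $0$ and $1$. Put
$$L=n+4,\qquad J=2n+3,\qquad a=\frac{\eta}{2JL},\qquad\Delta=\frac{a^4}{800}.$$
Let $\psi:\mathbb Z\to[0,\alpha]$ be $\Lambda$-Lipschitz, with $\psi(t)=0$ whenever $f(x)=1$. If $\alpha+n\Lambda R\le\Delta$, then there is a teacher with ground truth $f$, i.i.d. noise coordinates and $\Pr[\xi=0]\ge1-\eta$ such that
$$u_1(x)=c+\omega\big(\mathbf 1\{f(x)=1\}+\psi(t)\big),\qquad u_0(x)=c+\omega\big(\mathbf 1\{f(x)=0\}-\psi(t)\big).$$
The constants $c\ge0$ and $\omega\in[\frac13,1]$ and the auxiliary probabilities are public. They can be computed in polynomial time from $n,\eta,\Lambda$ and $z$.

The proof is in Appendix A. In both propositions, the coefficients of the scores other than those of $\sigma$ are at most $\mathrm{poly}(nR)$.

### 3.3 Planting an arbitrary function

The functions $\psi$ above are small. The next construction passes the same probability mass through a long sequence of classes, and so plants an arbitrary function of $t$ with constant probability.

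**Proposition 3.3 (Arbitrary functions).** Let $z\in\{0,\dots,R\}^n$, $v\in\{0,\dots,W\}^n$ and $Q=nRW$. Let $\phi:\mathbb Z\to[m]$ be any function and let $B\ge1$. There is a teacher with main classes $[B]\times[m]$ whose label has the following law.

- With probability $B/(B+3Q)$, it is $(k,\phi(t))$ with $k$ uniform in $[B]$.
- Otherwise it is an auxiliary class, drawn from an explicit public distribution given $z$.

The winning logit always leads by at least $1/2$, and the entries of $\Theta$ are at most $\mathrm{poly}(BQ)$.

*Proof.* Assign *position* $0$ to $\mathsf{lo}$, position $k$ to the classes $(k,b)$, and position $B+1$ to $\mathsf{hi}$. A class at position $k$ has score $kt$. Reader $j$ has score $Mz_j$, where $M=4(B+1)Q$. The noise is uniform on the following list of $B+3Q$ vectors. Each vector suppresses the classes that it does not mention.

*Shifts.* For each $r\in\{1-Q,\dots,B\}$, give noise $kr-k^2/2$ to one class at each position $k$. For $k\in[B]$, this class is $(k,\phi(k-r))$. The logit at position $k$ is $k(t+r)-k^2/2$, so the position nearest to $t+r$ wins by at least $1/2$. Over these $B+Q$ vectors, each class $(k,\phi(t))$ wins once, $\mathsf{lo}$ wins $Q-t$ times, and $\mathsf{hi}$ wins $t$ times.

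*Readings.* For each $j\in[n]$, $\theta\in\{\frac12,\dots,R-\frac12\}$ and $r\in[W]$, give noise $-M\theta$ to $\mathsf{rd}_j$. Give noise $0$ to $\mathsf{hi}$ if $r\le v_j$, and to $\mathsf{lo}$ otherwise. The reader wins exactly when $z_j>\theta$. Over these $Q$ vectors, $\mathsf{rd}_j$ wins $Wz_j$ times and $\mathsf{hi}$ wins $\sum_jv_j(R-z_j)=R\|v\|_1-t$ times.

*Padding.* Add $Q-R\|v\|_1$ vectors on which $\mathsf{hi}$ always wins, and $R\|v\|_1$ on which $\mathsf{lo}$ always wins.

In total, $\mathsf{hi}$ wins $Q$ times, $\mathsf{rd}_j$ wins $Wz_j$ times, and $\mathsf{lo}$ wins $2Q-W\|z\|_1$ times. These counts are public. ∎

## 4 Conclusion

Input-independent logit noise can imitate the input-dependent noise that makes learning hard. A general guarantee for estimating debiasing weights with many classes therefore needs more than accuracy of the teacher and independence of its noise from the input.

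Our results have several limitations. The noise laws are chosen with knowledge of $\Theta$, and their nonzero values are large compared with the margin. The lower bounds on clean error apply at a level polynomially below the teacher's error rate. Those bounds also need hard labels, since an exact soft label reveals the true class when $p(x)<1/2$. We leave open whether a constant-factor improvement on the teacher is always possible in polynomial time, and what happens for unknown log-concave noise.

## A The proof of Proposition 3.2

**Scores.** Treat the two main classes as one *group*, and each auxiliary class as its own group. Number the groups $0,\dots,n+2$, with the main group first, and give group $k$ the *depth* $D_k=k+2Lk^2$.

A nonzero difference $D_k-D_l$ determines the pair $(k,l)$. Indeed, its residue modulo $2L$ gives $k-l$, and its value then gives $k+l$. Put $D=\max_kD_k$ and $S=5nR^2$. The score of a class is its base score (1) minus $10S$ times its depth. The ground truth is then $f$.

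**The noise law.** We use $J$ arcs. Arcs 1 and 3 go from $\mathsf{lo}$ to the main group, and arc 2 goes from the main group to $\mathsf{hi}$. The others are $\mathsf{hi}\to\mathsf{rd}_j$ and $\mathsf{lo}\to\mathsf{rd}_j$.

Arc $e$, with endpoint groups $g$ and $g'$, has level $H_e=3eD$ and two *slots*, $H_e+D_g$ and $H_e+D_{g'}$. Each class independently draws each of the $2J$ slots with probability $a$, and draws slot $0$ otherwise. Its noise is $10S$ times its slot, with one addition.

For each arc we designate an auxiliary endpoint. Any class that draws this endpoint's slot also adds an independent copy of $\theta_e$ if the endpoint is the tail, or of $-\theta_e$ if it is the head. The threshold $\theta_e$ takes half-integer values in $[-3S,3S]$, and its law is chosen below. The noise coordinates are i.i.d., and $\Pr[\xi=0]\ge1-2JLa=1-\eta$.

**Which classes compete.** The *height* of a class is its slot minus its depth. Its noisy logit lies within $4S$ of $10S$ times its height, so the winner has maximum height.

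Heights from slot $0$ are nonpositive, and heights from arc $e$ lie within $D$ of $H_e$. Since differences of depths are distinct, the classes of maximum height form one of three configurations:

1. a single class;
2. the two main classes, having drawn the same slot;
3. the two endpoints of an arc $e$ at height $H_e$, where the main group may be represented by one or both of its classes.

Case 3 is a contest. A main class taking part in it carries no threshold, so the true class represents the group whenever it is present. Thresholds are half-integers and $|\sigma_b|\le\frac14$, so the outcome does not depend on which main class represents the group. As in Section 3.1, the head's winning probability can be any nondecreasing function of $t$ on arcs 1–3, and of $z_j$ on the reader arcs.

**Making the remaining terms public.** We use only winning probabilities in $[0.49,0.51]$. Each threshold law can then be chosen with one atom below all possible score differences and one above them, each of mass in $[0.49,0.51]$. The remaining atoms have total mass at most $0.02$.

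The probability that two independent thresholds coincide is then above $0.48$. Splitting the low atom into two equal atoms, both below all score differences, brings it below $0.40$. Choose an intermediate split that makes it exactly $7/16$. This does not affect any contest.

In case 2, the true class wins if the slot carries no threshold or if the two thresholds coincide. Otherwise the thresholds differ by at least $1$ and decide the outcome, so each class wins with probability $1/2$.

Now imagine that every contest is decided by a fair coin. The true main class then has some probability $c+\omega$, the false main class has probability $c$, and each auxiliary class has a constant probability. These numbers depend only on $n$ and $\eta$. They can be computed by summing over the polynomially many maximum heights. Also $c+\omega\ge1-\eta$ and $c\le\eta$, so $\omega\ge1/3$.

**Flows.** Let $q_e$ be the probability of a contest on arc $e$. For arcs 1–3, count only contests in which the true class is present. Considering the event that all other classes draw slot $0$ gives $q_e\ge a^2/2$.

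For $e\le3$, let $P_e$ be the probability of drawing a slot that is at most $H_e$. A contest with only the false main class present has probability $\rho_eq_e$, where $\rho_e=1-a/P_e$. Since $P_1\ge2/3$ and $P_{e+1}=P_e+2a$, we get
$$\rho_3-\rho_1\ge4a^2,\qquad \lambda:=\frac{\rho_3-\rho_2}{\rho_3-\rho_1}=\frac{P_1}{P_1+P_3}\in\left[\tfrac25,\tfrac12\right].$$

Let the head of arc $e$ win with probability $\frac12+X_e/q_e$. With $\kappa=2\Lambda/a^2$, choose
$$X_1=\lambda\kappa t-\frac{1+\rho_3}{\rho_3-\rho_1}\,\omega\psi(t),\qquad X_2=\kappa t,\qquad X_3=(1-\lambda)\kappa t+\frac{1+\rho_1}{\rho_3-\rho_1}\,\omega\psi(t).$$
On $\mathsf{hi}\to\mathsf{rd}_j$ use $(1+\rho_2)\kappa v_jz_j$. On $\mathsf{lo}\to\mathsf{rd}_j$ use $(1+\rho_2)\kappa(1-v_j)z_j$.

The coefficients of $\psi$ have absolute value at most $1/(2a^2)$, so all these functions are nondecreasing. Their absolute values are at most $4(\alpha+n\Lambda R)/a^2\le q_e/100$. Thus the winning probabilities lie in $[0.49,0.51]$, as required.

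Relative to fair coins, the true class gains
$$X_1+X_3-X_2=-\omega\psi(t),$$
and the false class gains
$$\rho_1X_1+\rho_3X_3-\rho_2X_2=\omega\psi(t).$$
Class $\mathsf{hi}$ gains $(1+\rho_2)\kappa t$ on arc 2 and loses the same amount to the readers. Reader $j$ gains $(1+\rho_2)\kappa z_j$, and $\mathsf{lo}$ loses the sum of these gains. Since $\psi(t)=0$ whenever $f(x)=1$, the stated formulas follow. ∎

## B Statistical query lower bounds

We use the standard correlation argument [5]. For vector-valued functions of $z$, write $\langle g,g'\rangle=\mathbb E\sum_ig_i(z)g'_i(z)$.

**Lemma B.1.** Let $\{u^v\}_{v\in V}$ be teachers with a common input distribution. Let $\bar u$ be public, and put $E^v=u^v-\bar u$. Suppose that
$$\sum_{v'}|\langle E^v,E^{v'}\rangle|\le\zeta|V|\quad\text{for every }v,$$
and that each hypothesis is successful for at most two secrets. Answer each of $T$ queries $g$ by $\langle g,\bar u\rangle$. For uniform $v$, except with probability $TL\zeta/\tau^2+2/|V|$, all answers are $\tau$-accurate and the learner fails.

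*Proof.* Fix the learner's randomness. Its queries and output are then independent of $v$. The Gram matrix of the $E^v$ has norm at most $\zeta|V|$, so $\sum_v\langle g,E^v\rangle^2\le L\zeta|V|$. Each answer is therefore inaccurate for at most a fraction $L\zeta/\tau^2$ of the secrets. A union bound finishes the proof. ∎

### B.1 The proofs of Theorems 2.2(a) and 2.3

Let $z$ be uniform on $\{-R,\dots,R\}^n$, and let $x=(1,z,z\otimes z)$ and $V=\{0,1\}^n$. Put $N=2R+1$, $Q=nN$ and $\mathrm e(y)=\exp(2\pi iy)$. Define
$$K(t)=\frac1Q\sum_{|h|<n}\mathrm e(ht/Q),\qquad H(t)=\frac1Q\sum_{h=n}^{Q-n}\mathrm e(ht/Q).$$
For integers $|t|<Q$ we have $K(t)+H(t)=\mathbf 1\{t=0\}$. Moreover,
$$|K(t)|\le K(0)\le2/N,\qquad |K(t+1)-K(t)|\le2\pi n^2/Q^2\le7/N^2.$$
We apply Section 3 with $\alpha=4/N$ and $\Lambda=7/N^2$.

Call $h$ *high* if $n\le h\le Q-n$. For high $h$,
$$|\mathbb E\,\mathrm e(hz_j/Q)|\le\frac1{N|\sin(\pi h/Q)|}\le\frac12 .$$
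Consequently, for high $h$ and $h'$, the correlation of $\mathrm e(hv\cdot z/Q)$ and $\mathrm e(h'v'\cdot z/Q)$ is at most $2^{-\|v-v'\|_1}$ in absolute value.

Suppose that every coordinate of $u^v$ is a public function plus a combination of high characters of $t$ with coefficient $\ell_1$-norm at most $1$. Summing the last bound over $v'$ gives the correlation hypothesis of Lemma B.1 with
$$\zeta=L(3/4)^n. \tag{2}$$
With $T=1/\tau=2^{n/10}$, the exceptional probability in the lemma is then $o(1)$.

We also use the following fact. For distinct nonzero $v,v'$, the pair $(v\cdot z,\ v'\cdot z)$ is uniform modulo $N$. To see this, condition on all coordinates of $z$ except one where the secrets differ.

**Theorem 2.2(a).** Take $f=\mathbf 1\{t=0\}$, using $\sigma_0=0$ and $\sigma_1=(\frac12-t^2)/(4Q^2)$. Take $\psi=K(0)-K$. Let $N$ be the least odd integer that is at least $8n/\Delta$. Proposition 3.2 applies and gives
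$$u_1=c+\omega(K(0)+H(t)),\qquad u_0=c+\omega(1-K(0)-H(t)).$$
So (2) holds.

The law of $t$ is symmetric and unimodal on at most $Q$ values, so $\Pr[t=0]\ge1/Q$. The ground truths of two distinct nonzero secrets therefore disagree with probability at least $2/Q-2/N^2>1/Q$. Hence a hypothesis has clean error at most $1/(2Q)$ for at most one nonzero secret. Lemma B.1 now applies. Both $1/(2Q)$ and the margin are $(\eta/L)^{O(1)}$. ∎

**Theorem 2.3.** Take $n$ odd. Use one main class for each integer $b$ with $|b|<n/2$, and one further main class $*$, so that $L=2n+3$. Put $\sigma_*=0$ and $\sigma_b=(\frac12-(t-bN)^2)/(4Q^2)$. Then $f=b$ when $t=bN$, and $f=*$ when $N\nmid t$.

Take $\psi_b(t)=K(0)-K(t-bN)$ and $\psi_*=0$. Their sum is constant, since $\sum_bK(t-bN)=1/N$. Let $N$ be the least odd integer that is at least $32L^2/\eta$. Proposition 3.1 applies. Since $\psi_{f(x)}(t)=0$ at every input, we have $p(x)=\eta$. The main probabilities are
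$$u_b=c+\omega\big(K(0)+H(t-bN)\big),\qquad u_*=c+\omega\Big(1-\frac1N-\frac1N\sum_{k=1}^{N-1}\mathrm e(knt/Q)\Big).$$
So (2) holds.

The ground truths of distinct nonzero secrets disagree with probability at least $\frac2N(1-\frac1N)>\frac1N$. Lemma B.1 therefore applies with clean error $1/(2N)\ge\eta/(100L^2)$. The margin is again $(\eta/L)^{O(1)}$. ∎

### B.2 The proof of Theorem 2.5(a)

Let $q$ be the largest prime with $9q^3\le1/\epsilon$. Bertrand's postulate gives $q\ge\epsilon^{-1/10}$. Let $z$ be uniform on $\{0,\dots,q-1\}^n$, and let $V$ consist of the vectors in this set whose first coordinate is $1$.

Apply Proposition 3.3 with $R=W=q$, $B=n$ and the two-valued function $\phi(t)=\mathbf 1\{q\mid t\}$. Then $L=3n+2$, and the main classes have total probability $1/(1+3q^2)\ge1/(4q^2)$.

As $v$ ranges over $V$, the events $\{q\mid v\cdot z\}$ are pairwise independent and have probability $1/q$. Obtain $\bar u$ by replacing their indicators by $1/q$. The functions $E^v$ are then orthogonal and have norm at most $1$, so we may take $\zeta=q^{-(n-1)}$.

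Any two of these teachers are at TV distance at least $1/(4q^3)>2\epsilon$. Lemma B.1 gives SQ complexity $q^{\Omega(n)}=(1/\epsilon)^{\Omega(L)}$.

For softmax teachers, multiply $\Theta$ and $\xi$ by $\Gamma=O(L\log(1/\epsilon))$ and apply the softmax. The winner leads by $\Gamma/2$, so each soft label changes by at most $Le^{-\Gamma/2}\le\epsilon^L$ in TV. This is absorbed by the tolerance and by the slack in the last distance bound. After normalizing $x$, we have $\|\Theta\|_F\le(L/\epsilon)^{O(1)}$. ∎

## C Lower bounds under LWE

In both reductions we stop the learner, and the evaluation of its hypothesis, at their time bounds.

### C.1 The proof of Theorem 2.2(b)

**The teacher.** Put $R=2^n$ and $\beta=\Delta/(40n^3)$. Draw $\tilde z$ uniformly from $[-1,1]^n$, and round $R\tilde z$ to the nearest integer vector $z$. Let $x=(1,z,z\otimes z)$ and $f=\mathbf 1\{|t|\le\beta R\}$. This is a linear classifier on $x$ without ties, with $\sigma_0=0$ and $\sigma_1=(\lfloor\beta R\rfloor^2+\frac12-t^2)/(4n^2R^2)$.

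Let the period $P$ have the symmetric triangular density $\mu$ on $[1/(2n),1/n]$. This density is at most $4n$ and is $16n^2$-Lipschitz. Define
$$\varphi(y)=\Pr\big[\,|y-kP|\le\beta\text{ for some integer }k\ne0\,\big].$$
Since $P>2\beta$, the events for different $k$, including $k=0$, are disjoint. So $\varphi$ vanishes on $[-\beta,\beta]$, and
$$\varphi(y)=\int_{y-\beta}^{y+\beta}\sum_{k\ge1}\frac{\mu(|r|/k)}{k}\,dr .$$
Only integers $n|r|<k<2n|r|$ contribute, and their reciprocals sum to at most $1$. Hence $\varphi\le8n\beta$, and $\varphi$ is $32n^2\beta$-Lipschitz.

Proposition 3.2 therefore applies to $\psi(t)=\varphi(t/R)$. Write $\|\cdot\|$ for the distance to the nearest integer, and put
$$Y^*=\mathbf 1\{\|t/(RP)\|\le\beta/P\}.$$
Then $\Pr[Y^*=1\mid z]=f(x)+\psi(t)$. So the teacher outputs $Y^*$ with probability $\omega$, and otherwise draws its label from a public, efficiently computable distribution given $z$.

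**Simulating examples.** Draw $P$. Take a challenge sample $(A,b)$, a uniform $U\in[0,1)^n$, and a uniform $k\in\{-\lceil1/P\rceil,\dots,\lceil1/P\rceil-1\}^n$. Set
$$\tilde z=P\big(k+(A+U)/q\big).$$
If $\tilde z\notin[-1,1]^n$, repeat with a new sample and the same $P$. Each attempt succeeds with probability at least $(1+P)^{-n}\ge1/e$. The accepted $\tilde z$ is uniform and independent of $P$. Use $Y=\mathbf 1\{\|b/q\|\le\beta/P\}$ in place of $Y^*$. Generating the real variables to polynomially many bits changes these distributions negligibly.

Suppose that the challenge is LWE with $v\ne0$. Modulo $1$, the number $v\cdot\tilde z/P$ is within $2n^2/q$ of $b/q$ and within $n^2/R$ of $t/(RP)$. Before rejection, it is uniform modulo $1$. Thus
$$\Pr[Y\ne Y^*]=O(n^2/q+n^2/R).$$
The teacher does not depend on $q$. We can therefore choose the polynomial $q$ so large that, with probability $1-o(1)$, all examples used by the learner and by the test below agree with ideal examples.

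**The test.** Run the learner to obtain $h$. On fresh examples, estimate
$$\mathbb E\big[\mathbf 1\{h(x)=1\}(2Y-1)\big]$$
to accuracy $\beta/(10n)$.

For a uniform challenge, $Y$ is independent of $z$ and has mean at most $1/2$. The expectation is then nonpositive.

For an LWE challenge, $v\cdot\tilde z$ has a symmetric unimodal density on $[-n,n]$. Hence
$$\Pr[f=1]\ge\Pr[|v\cdot\tilde z|\le\beta/2]\ge\beta/(2n).$$
Also $Y^*=1$ whenever $f=1$. If $h$ has clean error at most $\beta/(4n)$, the ideal expectation is therefore at least $\beta/(4n)$.

So a learner that reaches clean error $\beta/(4n)=(\eta/L)^{O(1)}$, even with probability $1/2$ over a uniform secret, distinguishes the two cases. ∎

### C.2 The proof of Theorem 2.5(b)

We plant the LWE decryption function, which was used for hardness of learning in [17]. Put $m=\lceil4/\delta\rceil$ and take $q\ge n^3$. For each challenge sample $(A,b)$, draw a uniform $r\in\{0,\dots,m-1\}$ and set
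$$z=\big(-A,\ b+\lfloor rq/m\rfloor\big)\bmod q.$$
For an LWE challenge, $t=(v,1)\cdot z$ is congruent to $e+\lfloor rq/m\rfloor$ modulo $q$. So $r=\phi(t)$ for a fixed rounding function $\phi$.

Apply Proposition 3.3 in dimension $n+1$, with $R=q$, $W=1$ and $B=3mQ$. The main classes have total probability $m/(m+1)$. The exact soft label is computable from $z$ and $r$, so we can run the learner.

On fresh examples, estimate the average mass that its output $\hat u$ gives to the classes $[B]\times\{r\}$. If the TV error is at most $1-\delta$, this mass is at least $\delta-1/(m+1)\ge3\delta/4$. For a uniform challenge, $r$ is independent of $z$, so the mass is at most $1/m\le\delta/4$. This distinguishes the two cases. ∎

## D The proof of Corollary 2.4

Take $M=n^{C'}$ copies of the relevant instance from Theorem 2.2. The copies have independent uniform secrets, independent noise, and disjoint coordinates and classes. An input comes from a uniformly chosen copy and is zero on all other coordinates.

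The constant coordinate of each copy gives the classes of every other copy a sufficiently negative score. The result is a teacher with independent noise coordinates, $p(x)\le\eta$ and $L\le d=M(1+n+n^2)$. Let $\epsilon_0=n^{-O(1)}$ be the error threshold for one copy. For a large enough constant $C'$, we have $d^{1-\delta}\le M/100$ and $d^{-\delta}\le\epsilon_0/100$.

For the SQ bound, reveal the secrets of all copies that meet the validation set. On every other copy, answer queries according to $\bar u$. Apply Lemma B.1 to each of these copies and take a union bound. With probability $1-o(1)$, all answers are valid and the hypothesis has error above $\epsilon_0$ on at least 99% of the copies.

For LWE, place the challenge in a uniformly chosen copy and generate the other copies with known secrets. Abort if a validation example falls in the chosen copy, which happens with probability at most $1/100$. With ideal examples, the choice of copy is independent of the learner's view. By Markov's inequality, a successful hypothesis has error at most $\epsilon_0$ on that copy with probability at least $99/100$. The test of Appendix C.1 then applies. ∎

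## E The proof of Proposition 2.6

**(a)** Each $u_i$ is an average of indicators of intersections of $L-1$ halfspaces. These indicators form a class of VC dimension $\mathrm{poly}(d,L)$, and averaging does not increase Rademacher complexity. Least squares over all teachers therefore learns $u$ from polynomially many examples. If $p(x)\le1/3$, the clean error of $\arg\max\hat u$ is at most a constant times its TV error.

**(b)** We use the perturbed-optimizer update of [3]. Rescale so that $\|x\|_2\le1$ and $\|\Theta\|_F=1$. Starting from $\Theta_1=0$, at each of $T$ steps draw $\xi'$, compute $y'=\arg\max(\Theta_kx+\xi')$, and add $(e_y-e_{y'})x^\top/\sqrt T$ to $\Theta_k$.

The expected update is unchanged if we couple $\xi'=\xi$. Under this coupling,
$$\langle e_y-e_{y'},(\Theta-\Theta_k)x\rangle=\langle e_y-e_{y'},\Theta x+\xi\rangle+\langle e_{y'}-e_y,\Theta_kx+\xi\rangle .$$
Both terms are nonnegative. The first is at least $\gamma$ when $\xi=0$ and the student is wrong. Each step therefore decreases $\mathbb E\|\Theta_k-\Theta\|_F^2$ by at least $\gamma\,\mathbb E[\mathrm{err}_k]/\sqrt T-2/T$. A uniformly chosen iterate has expected clean error at most $3/(\gamma\sqrt T)$.

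**(c)** We use multicalibration [12]. Partition the simplex into $N\le(2L/\delta)^L$ cells of Euclidean diameter at most $\delta$. Maintain a simplex-valued predictor $h$. For the preimage $F$ of each cell, estimate
$$G_F=\mathbb E\big[\mathbf 1_F(u-h)(x,1)^\top\big]$$
to Frobenius error $\delta/(4N)$.

If some estimate $\hat G_F$ has norm at least $\delta/N$, add $\mathbf 1_F\hat G_F(x,1)/2$ to $h$ and project onto the simplex. This lowers $\mathbb E\|u-h\|_2^2$ by at least $\delta^2/(4N^2)$. After $O(N^2/\delta^2)$ updates, we therefore have $\sum_F\|G_F\|_F\le2\delta$.

Let bars denote conditional means on these regions. The link is the gradient of a convex 1-smooth function. Applying co-coercivity to two independent inputs from the same region gives
$$\mathbb E\|u-\bar u\|_2^2\le\mathbb E\langle u-\bar h,\Theta(x-\bar x)\rangle\le 2\sqrt2M\delta+2M\delta\le5M\delta.$$
Also $\mathbb E\|\bar u-h\|_2\le3\delta$. Taking $\delta=\epsilon^2/(20LM)$ gives TV error at most $\epsilon$. ∎
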